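# When One Direction Is Enough: A Simpler Proof for Private Rare Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives an elementary proof of Zhou's theorem on private rare switching. The theorem says that a spectral update rule, run on noisy design matrices, keeps confidence widths accurate with only logarithmically many policy updates. The original argument compares the generalized eigenvalues of the private and non-private matrices, converts eigenvalue growth into determinant growth, and then invokes the elliptical potential lemma. I instead follow one direction that triggers the update. Along it, the noise is a single bounded number, and the whole count comes from the formula "volume equals base times height." The proof is self-contained and gives better constants.

## 1 The Problem

A learner in a linear bandit or RL problem would like to recompute its policy as seldom as possible. The classical recipe (Sec. 5.1 in [APS11]) waits until the determinant of the design matrix has grown by a factor $\alpha>1$. It makes $O(\log T)$ updates, and its stale confidence widths stay within a factor $\sqrt\alpha$ of the fresh ones (Lemma 12 in [APS11]). The second guarantee needs increasing design matrices, a property that privacy noise destroys (cf. Sec. 6 of [CZ22] and Appendix C of [HZ26]).

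The remedy is to update when *some direction* has grown by a factor $\alpha$. Gao et al. [GXDY21] use this rule without noise. Sarmasarkar [Sar26] applies it to private matrices and obtains $O(d\log T)$ updates. Zhou [Zho26a], who credits Codex for the argument, proves the theorem considered here, with explicit dependence on the threshold and the noise level. He later recovers such guarantees through a trace criterion (Appendix A of [Zho26b]).

The rule is defined by an eigenvalue, so it is natural to analyze it through eigenvalues. But *once the rule has handed us a direction, do we need the spectrum at all?*

## 2 The New Proof

We do not. Below is Theorem 2.1 of [Zho26a], with an improvement of the constants added in the last sentence. Throughout, $\|x\|_A^2:=x^\top Ax$.

**Theorem 2.1.** *Fix $\lambda>0$, $\alpha>1$ and $0\le\eta\le\lambda/2$. For $t\in[T]$, let $x_t\in\mathbb R^d$ have $\|x_t\|_2\le L$, and let $E_t$ be symmetric with $\|E_t\|_2\le\eta$. Define*
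$$V_1:=\lambda I,\qquad V_{t+1}:=V_t+x_tx_t^\top,\qquad \widetilde V_t:=V_t+E_t.$$
*Start from $\tau_1:=1$. At time $t\ge2$, with $s=\tau_{t-1}$, the learner updates and sets $\tau_t:=t$ if*
$$\lambda_{\max}\big(\widetilde V_s^{-1/2}\widetilde V_t\widetilde V_s^{-1/2}\big)>\alpha,$$
*and otherwise keeps $\tau_t:=s$. Put $\rho:=\eta/\lambda$ and $c_\rho:=\frac{1+\rho}{1-\rho}$.*

*(i) All $x\in\mathbb R^d$ and $t\in[T]$ satisfy*
$$\|x\|_{\widetilde V_{\tau_t}^{-1}}\le\sqrt\alpha\,\|x\|_{\widetilde V_t^{-1}}\qquad\text{and}\qquad\|x\|_{V_{\tau_t}^{-1}}\le\sqrt{c_\rho\alpha}\,\|x\|_{V_t^{-1}}.$$

*(ii) If $\alpha>c_\rho$, the number $m$ of updates satisfies*
$$m\le d\log_{\alpha/c_\rho}\Big(1+\frac{TL^2}{\lambda d}\Big).$$

*Moreover, with $\delta:=(\alpha+1)\rho$, the factor $c_\rho\alpha$ in (i) can be lowered to $\alpha+\delta$, and the base $\alpha/c_\rho$ in (ii) can be raised to $\alpha-\delta$.*

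**Remark 2.2.** The statement spells out two conventions of [Zho26a]. First, $\tau_t=t$ at an update time, and the initialization at time $1$ is not counted in $m$. Second, the condition $\alpha>c_\rho$ just says that the base of the logarithm exceeds one. No logarithmic bound holds for $\alpha<c_\rho$: with $x_t=0$ and $E_t=(-1)^t\eta\,\mathrm{diag}(1,-1)$, the learner updates at every $t\ge2$.

**Proof.** It suffices to prove the improved version, because
$$c_\rho\alpha-(\alpha+\delta)=\rho(c_\rho\alpha-1),\qquad(\alpha-\delta)-\alpha/c_\rho=\rho(\alpha/c_\rho-1).$$
We use the classical base-times-height formula (see Ch. IX of [Gan59]), whose short proof comes last.

> **Claim 2.3.** For positive definite $A$ and any orthonormal basis $u_1,\dots,u_d$,
> $$\det A=\prod_{k=1}^d\ \min_{v\in\operatorname{span}(u_1,\dots,u_{k-1})}\|u_k-v\|_A^2 .$$
> In particular, the first factor is $\|u_1\|_A^2$.

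Each $\widetilde V_t\succeq(\lambda-\eta)I$ is positive definite. A symmetric matrix $M$ has $\lambda_{\max}(M)>\alpha$ iff $y^\top My>\alpha y^\top y$ for some $y$. With $y=\widetilde V_s^{1/2}u$, the rule therefore reads: update iff some unit vector $u$ has
$$\|u\|_{\widetilde V_t}^2-\alpha\|u\|_{\widetilde V_s}^2>0.\tag{1}$$
Since $\|u\|_{V_s}^2\ge\lambda$, erasing the tildes changes the left side of (1) by at most
$$|u^\top(E_t-\alpha E_s)u|\le(\alpha+1)\eta\le\delta\|u\|_{V_s}^2.\tag{2}$$

*Part (i).* Let $s=\tau_t$. Either $s=t$ or no update occurred at $t$, and in both cases (1) fails for every unit $u$. By (2), every unit $u$ then satisfies both
$$\|u\|_{\widetilde V_t}^2\le\alpha\|u\|_{\widetilde V_s}^2\qquad\text{and}\qquad\|u\|_{V_t}^2\le(\alpha+\delta)\|u\|_{V_s}^2.$$
The two bounds follow by substituting into $\|x\|_{A^{-1}}=\max_{\|u\|_2=1}x^\top u/\|u\|_A$. This identity is Cauchy–Schwarz for $A^{-1}x$ and $u$ in the inner product defined by $A$.

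*Part (ii).* Let $t$ be an update time, let $s=\tau_{t-1}$, and take a unit $u$ satisfying (1). By (2),
$$\|u\|_{V_t}^2>(\alpha-\delta)\|u\|_{V_s}^2.\tag{3}$$
Apply Claim 2.3 in a basis with $u_1=u$. From $V_s$ to $V_t$, the first factor is multiplied by more than $\alpha-\delta$. No other factor decreases, because $\|\cdot\|_{V_t}\ge\|\cdot\|_{V_s}$. Hence $\det V_t>(\alpha-\delta)\det V_s$.

Chain this over all updates, the last of which is at time $r:=\tau_T$. Taking $v=0$ in Claim 2.3 and then using AM–GM gives
$$(\alpha-\delta)^m\lambda^d\le\det V_r\le\prod_{k=1}^d\|u_k\|_{V_r}^2\le\Big(\frac{\operatorname{tr}V_r}{d}\Big)^d\le\Big(\lambda+\frac{TL^2}{d}\Big)^d.$$
Since $\alpha-\delta\ge\alpha/c_\rho>1$, taking logarithms proves (ii).

*Proof of Claim 2.3.* Let $w_k=u_k-v_k$ attain the $k$-th minimum. Then $w_k$ is $A$-orthogonal to $\operatorname{span}(u_1,\dots,u_{k-1})$, which contains $w_1,\dots,w_{k-1}$. So for $W=[w_1\cdots w_d]$, the matrix $W^\top AW$ is diagonal with entries $\|w_k\|_A^2$. Also $\det W=\pm1$, since $W$ comes from an orthogonal matrix by subtracting from each column a combination of earlier ones. Thus $\det A=\det(W^\top AW)=\prod_k\|w_k\|_A^2$. ∎

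## 3 The Connection

The argument keeps the non-private determinant as its potential, as [Zho26a] does. This potential and its bound by the trace go back to [APS11] (cf. Lemma 10 there). That growth in one direction forces growth of the determinant is Lemma 12 of [APS11], and [GXDY21] count noiseless updates in this way. The simplification is in how little is needed to get from the noisy rule to the final bound.

| Task | In [Zho26a] | Here |
|---|---|---|
| Remove the noise | A matrix sandwich, then a two-sided comparison of generalized eigenvalues through suprema of Rayleigh quotients | The triangle inequality (2) |
| Show that an update increases the potential | Form $V_s^{-1/2}V_tV_s^{-1/2}$, bound all its eigenvalues, and multiply them | Claim 2.3 with $u_1=u$ |
| Bound the potential | Cite the elliptical potential lemma | Claim 2.3 with $v=0$, and AM–GM |

Eigenvalues and matrix square roots appear only in translating the rule into (1). No generalized eigenvalue of the non-private matrices is ever formed. The trace approach also passes through a spectrum. Its basic inequalities, $\det(V+C)\ge(1+q)\det V$ and $C\preceq qV$ for $C\succeq0$ and $q=\operatorname{tr}(V^{-1}C)$, are read off from the eigenvalues of $V^{-1/2}CV^{-1/2}$ (eq. (9) in [Zho26b]). My step-by-step comparison is with [Zho26a]. For [Sar26] and [Zho26b], I rely on the authors' outlines rather than on their full appendices.

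Treating the noise additively also relates the private count to the non-private one. Theorem 2.1 does not need this observation. Let $\gamma:=\frac{\alpha+1}{\alpha-1}\eta$, and note that $\gamma<\lambda$ exactly when $\alpha>c_\rho$. If we use only the first inequality in (2), then (1) gives $\|u\|_{V_t}^2-\alpha\|u\|_{V_s}^2>-(\alpha-1)\gamma$, that is,
$$\|u\|_{V_t-\gamma I}^2>\alpha\|u\|_{V_s-\gamma I}^2.$$
This is (3) for the design matrices with regularizer $\lambda-\gamma$, now with the full factor $\alpha$. For $\alpha>c_\rho$, the proof of (ii) therefore also yields
$$m\le d\log_\alpha\Big(1+\frac{TL^2}{(\lambda-\gamma)d}\Big)\le d\log_\alpha\Big(1+\frac{TL^2}{\lambda d}\Big)+d\log_\alpha\frac{\lambda}{\lambda-\gamma}.\tag{4}$$
The first term on the right is the noiseless bound, and the second has no explicit dependence on $T$. For example, take $\lambda=2\eta$ and $\alpha=4$. The original bound has base $4/3$, whereas (4) has base $4$ at an additive cost of $d\log_46$. Viewing privacy noise as a change of regularizer is an idea familiar from Shariff and Sheffet [SS18].

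## 4 The Reflection

The original proof was already short, and the linear algebra used here is classical. What I find instructive is the choice of what to remember about an update. If we remember the value of an eigenvalue, we must transfer it from one pair of matrices to another and then relate it to the rest of the spectrum. If we remember the direction, the same vector serves the private and the non-private matrices, and we can simply make it the first edge of a box. That edge gets longer, no height gets shorter, and the volume has only so much room to grow.
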